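# FROM METROPOLIS TO DIFFUSIONS WITHOUT MIXING OR STATIONARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Random Walk Metropolis algorithm with proposal variance $\ell^2/n$ for a translation invariant, finite range Gibbs field on $n$ sites. The interaction is $C^2$ with second derivatives of polynomial growth. The Hessian of the Hamiltonian is bounded off the diagonal and bounded below on it, as in the lattice $\phi^4$ model. We prove three diffusion limits under moment conditions, assuming neither mixing nor uniqueness of the Gibbs state. The stationary algorithm converges to a Langevin diffusion in the phase selected by the boundary condition, as Breyer and Roberts conjectured. If the interaction is $C^3$ with polynomial bounds, and the initial empirical field converges to a nondegenerate limit, the algorithm converges to a nonlinear lattice diffusion. Finally, suppose that the model is stable and the initial law has relative entropy $O(n)$. Then, to any fixed accuracy and at all but $O(n)$ iterations of the entire run, the algorithm seen from a typical site is a stationary Langevin diffusion in some Gibbs state. In each such state the speed is greatest at acceptance rate 0.234.

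## 1. Introduction and discussion of results

Much of the advice on tuning the Random Walk Metropolis algorithm comes from diffusion limits. Roberts *et al.* (1997) considered a target with $n$ independent, identically distributed components and a proposal variance $\ell^2/n$. They showed that the stationary algorithm, accelerated by a factor $n$, converges to a Langevin diffusion, whose speed is greatest when about 23.4% of the proposals are accepted.

Breyer and Roberts (2000, Theorem 13) extended this to finite range Gibbs fields. Their theorem has three main restrictions. The field must satisfy a strong mixing condition (H6), which they note excludes phase transitions and which they conjectured to be unnecessary. The second and third derivatives of the interaction must be bounded, which excludes the $\phi^4$ model. Lastly, the algorithm must start in equilibrium. This is a serious restriction under phase transition, when equilibrium may be out of reach in any feasible run.

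Later work has treated dependence and nonstationarity largely separately. In stationarity, Durmus *et al.* (2017) and Zanella *et al.* (2017) weakened the smoothness required of product targets. Yang *et al.* (2020) allowed dependent targets, and found a one dimensional limit for a coordinate that is asymptotically independent of the others. For Gibbs fields the closest result is that of Ning (2022), who proved Mosco convergence of the Dirichlet forms without (H6), but assumed a stationary start and a unique Gibbs measure.

Out of stationarity, Christensen *et al.* (2005) treated Gaussian targets. Jourdain *et al.* (2015) obtained a nonlinear diffusion for Gaussian proposals and product targets whose potential has bounded second and third derivatives. Its long time behaviour is studied in Jourdain *et al.* (2014). Kuntz *et al.* (2019) considered targets with a density relative to a Gaussian measure on a Hilbert space.

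Here we remove the mixing condition and the stationary start, and allow on-site potentials of polynomial growth. Theorem 9 proves the conjecture of Breyer and Roberts. Theorem 10 identifies the transient limit for interacting fields. Theorem 12 shows that the Langevin description, and with it the acceptance rate formula behind 0.234, applies at all but $O(n)$ iterations after a start of entropy $O(n)$, however slowly the algorithm mixes.

Several ideas come from earlier work. The coefficients $\Gamma$ and $G$ below are those of Jourdain *et al.* (2015), and like them we use the compactness method of Sznitman (1991). The use of entropy dissipation to prove local equilibrium goes back to Holley (1971) and Guo *et al.* (1988). In sampling it appears in Balasubramanian *et al.* (2022) and Liu *et al.* (2024). The main new step is Lemma 11. It shows that a small loss of entropy in one Metropolis step forces both the Gibbs property and the uniform integrability needed for a Gaussian energy increment.

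## 2. Overview of results

Configurations belong to the state space used by Breyer and Roberts,
$$E=\Big\{x\in\mathbb R^{\mathbb Z^d}:\sum_k e^{-|k|}x_k^2<\infty\Big\},$$
and paths belong to the Skorokhod space $\mathbb D=D([0,\infty),E)$. The shifts are $(\theta_kx)_j=x_{j+k}$.

Let $h$ be a function of $x_V$, where $V\subset\mathbb Z^d$ is finite and contains $0$. The Hamiltonian is the formal sum $H=\sum_k h\circ\theta_k$. Its partial derivatives $D_iH$ are finite sums. We put $g=D_0H$, which depends only on the sites in $N=V-V$.

For finite $\Lambda$, let $H_\Lambda$ be the sum of the terms with $(k+V)\cap\Lambda\ne\emptyset$. Let $\pi_\Lambda(z,\cdot)$ be the law of a configuration that equals $z$ off $\Lambda$ and has density proportional to $e^{-H_\Lambda}$ on $\Lambda$. A *Gibbs distribution* is a law with these conditional distributions (Georgii, 1988).

Fix $\ell>0$ and sets $V_n$ of $n$ sites. Let $(R_i)$ be independent copies of a symmetric variable with unit variance and finite fourth moment. From the state $x$, the algorithm $X^n$ proposes $x+u$, where $u_i=\ell n^{-1/2}R_i$ on $V_n$ and $u_i=0$ elsewhere. It accepts with probability $\alpha(\Delta)$, where
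$$\alpha(w)=1\wedge e^{-w},\qquad \Delta=H_{V_n}(x+u)-H_{V_n}(x).$$
Thus the boundary condition is part of the initial state. We write $\operatorname{acc}_n(x)=\mathbb E\,\alpha(\Delta)$.

The view from a typical site is recorded by the empirical field of a configuration, and by that of the path following iteration $k$:
$$L_n^x=\frac1n\sum_{i\in V_n}\delta_{\theta_ix},\qquad Q^{n,k}=\frac1n\sum_{i\in V_n}\delta_{(\theta_iX^n_{k+[nt]})_{t\ge0}},\qquad Q^n=Q^{n,0}.$$
The time $t$ marginal of a path law $Q$ is denoted by $Q_t$.

Let $\beta(w)=e^{-w}1_{\{w>0\}}$. For $M\sim\mathcal N(\ell^2b/2,\ell^2a)$, define
$$\Gamma(a,b)=\ell^2\,\mathbb E\,\alpha(M),\qquad G(a,b)=\ell^2\,\mathbb E\,\beta(M).$$
Then $0\le G\le\Gamma\le\ell^2$. The function $\Gamma$ is positive and continuous, and $G$ is continuous except at $(0,0)$. For a law $\mu$ on $E$, set
$$a(\mu)=\mu(g^2),\qquad b(\mu)=\mu(D_0^2H),$$
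and write $\Gamma(\mu)$ and $G(\mu)$ for the values at $(a(\mu),b(\mu))$. The general limit equation is
$$dZ^i_t=\Gamma(\mu_t)^{1/2}dB^i_t-G(\mu_t)D_iH(Z_t)\,dt,\qquad \mu_t=\operatorname{Law}(Z_t),\tag{1}$$
where the $B^i$, $i\in\mathbb Z^d$, are independent Brownian motions.

For the Gibbs distributions considered below, $a(\mu)=b(\mu)>0$. A Gaussian integration then gives
$$\Gamma(\mu)=2G(\mu)=v(\mu):=2\ell^2\,\Phi\Big(-\frac\ell2\sqrt{a(\mu)}\Big),$$
and (1) becomes the Langevin equation with speed $v=v(\mu)$:
$$dZ^i_t=v^{1/2}dB^i_t-\tfrac12v\,D_iH(Z_t)\,dt.\tag{2}$$

Under the hypotheses of Section 3, the results are as follows.

- **Stationary start (Theorem 9).** Let $\xi$ be any translation invariant Gibbs distribution with a suitable moment. For $\xi$-almost every boundary condition, the algorithm converges to (2), with the speed predicted by Breyer and Roberts.
- **General start (Theorem 10).** If the initial empirical field converges, then $Q^n$ converges to the law of the solution of (1). This requires a third derivative, higher moments and, when the Hessian is unbounded, $(a(\mu_0),b(\mu_0))\neq(0,0)$.
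- **Burn-in (Theorem 12).** Under an entropy bound and a stability bound, for all but $O(n)$ values of $k\ge0$, the measure $Q^{n,k}$ is with high probability close to a stationary law of (2) in some Gibbs state $\mu$. The acceptance probability is then close to $v(\mu)/\ell^2$.

In terms of the acceptance rate $A=v(\mu)/\ell^2$, we have $v(\mu)=4A\,\Phi^{-1}(A/2)^2/a(\mu)$. The maximisation in Roberts *et al.* (1997) therefore applies.

**Optimization Rule.** *For each Gibbs state $\mu$ in Theorem 12, whether pure or a mixture of phases, the speed is greatest at $\ell\approx2.38/\sqrt{a(\mu)}$, that is, at acceptance rate approximately 0.234.*

This rule concerns motion within a given Gibbs state. We make no claim about which state is selected, or about the rate of transitions between states.

## 3. Hypotheses and Gibbs distributions

The first three hypotheses are in force throughout. Here $K<\infty$ and $q\ge0$ are constants.

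**Hypothesis (A1).** The function $h$ is $C^2$, with second derivatives bounded by $K(1+|x_V|^q)$. For every finite $\Lambda$ and every boundary condition, $e^{-H_\Lambda}$ is integrable in $x_\Lambda$.

**Hypothesis (A2).** We have $D_0^2H\ge-K$, and $|D_jD_0H|\le K$ for $j\ne0$.

**Hypothesis (A3).** The sets $V_n$ increase to $\mathbb Z^d$, with $|V_n|=n$, $|V_n-V_n|\le Kn$, and $|V_n\triangle(V_n+j)|=o(n)$ for each $j$.

Hypothesis (A3) is the usual condition for the spatial ergodic theorem, and holds for approximate cubes. Integrating the Hessian along a segment, (A2) gives
$$-\operatorname{sgn}(x_i-y_i)\big(D_iH(x)-D_iH(y)\big)\le K\sum_{j\in i+N}|x_j-y_j|.\tag{3}$$

Throughout, $r$ is an exponent with $r\ge2$ and $r>q$. We put
$$W_s(x)=1+\sum_ke^{-|k|/2}|x_k|^s,\qquad s\ge2.$$
These functions have compact sublevel sets in $E$, and $W_2\le CW_r$. Let $\mathcal G_r$ be the set of translation invariant Gibbs distributions with $\mu(|x_0|^r)<\infty$.

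The next hypothesis is used only for Proposition 7 and Theorem 10.

**Hypothesis (A4).** The function $h$ is $C^3$, with third derivatives bounded by $K(1+|x_V|^q)$.

The last is used only for Theorem 12. Here $\operatorname{Ent}$ denotes relative entropy.

**Hypothesis (A5).** The targets $\pi_n=\pi_{V_n}(z^n,\cdot)$ and the initial laws $\nu_n$ satisfy
$$\operatorname{Ent}(\nu_n\mid\pi_n)\le Kn,\qquad\int\exp\big(nL_n^x(W_r)/K\big)\,\pi_n(dx)\le e^{Kn}.$$

**Example 1.** Any interaction satisfying (H1) and (H3) of Breyer and Roberts satisfies (A1), (A2) and (A4) with $q=0$. We may then take $r=2$.

**Example 2.** Suppose that $h(x)\ge c|x_0|^r-C$ with $c>0$, and that the boundary values $z^n_k$ are uniformly bounded. Draw the initial values on $V_n$ independently from a bounded density with a finite moment of order $q+2$. Then (A5) holds.

Indeed, $H_{V_n}\ge c\sum_{V_n}|x_i|^r-Cn$ and $|h|\le C(1+|x_V|^{q+2})$, so the normalising constant of $\pi_n$ lies between $e^{-Cn}$ and $e^{Cn}$. This gives the entropy bound. It also gives the exponential bound, because $nL_n^x(W_r)\le C(n+\sum_{V_n}|x_i|^r)$.

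**Example 3.** Let $h(x)=P(x_0)+J\sum_{|j|=1}(x_j-x_0)^2$, where $J\ge0$ and $P$ is a polynomial of even degree $m\ge2$ with positive leading coefficient. Then (A1), (A2) and (A4) hold with $q=m-2$, and Example 2 applies with $r=m$. This covers the $\phi^4$ model at every temperature. For its phase transition when $d\ge3$, see Fröhlich *et al.* (1976).

Let $\mathcal D$ be the union of the spaces $C_c^\infty(\mathbb R^\Lambda)$ over finite $\Lambda\supseteq N$. Fix a countable subset $\mathcal D_0$ that approximates each member in $C^2(\mathbb R^\Lambda)$, with supports in a common compact set. Define
$$A_\mu f=\tfrac12\Gamma(\mu)\sum_iD_i^2f-G(\mu)\sum_iD_iH\,D_if,\qquad f\in\mathcal D.$$
By (A2), $D_iH$ grows at most linearly while $x_i$ stays bounded. Hence $|A_\mu f|\le C_fW_2^{1/2}$.

The following facts are classical. We include the proof to show that our hypotheses suffice.

**Lemma 1.** *A translation invariant law $\mu$ with $\mu(W_r)<\infty$ belongs to $\mathcal G_r$ if and only if*
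$$\mu(D_0f)=\mu(fg),\qquad f\in\mathcal D_0.\tag{4}$$
*In that case $0<a(\mu)=b(\mu)<\infty$, and $\mu(A_\mu f)=0$ for all $f\in\mathcal D$.*

*Proof.* Assume (4). Take finite sets $\Lambda'$ and $\Lambda\supseteq\Lambda'+N$, and $\varphi\in C_c^\infty(\mathbb R^\Lambda)$. By translation and approximation, (4) applies at each $i\in\Lambda'$ to $f=\varphi e^{H_{\Lambda'}}$. It gives $\mu(e^{H_{\Lambda'}}D_i\varphi)=0$. So the Radon measure $e^{H_{\Lambda'}}\mu$ on $\mathbb R^\Lambda$ is invariant under translations of $x_{\Lambda'}$. The conditional density of $x_{\Lambda'}$ given $x_{\Lambda\setminus\Lambda'}$ is therefore proportional to $e^{-H_{\Lambda'}}$. Letting $\Lambda\uparrow\mathbb Z^d$ shows that $\mu$ is Gibbs.

Conversely, let $\mu\in\mathcal G_r$. Integration by parts in $x_0$ gives (4). Let $\rho$ be the conditional density of $x_0$ given the other sites. Almost surely $D_0^2H$ is $\rho$-integrable. Take smooth compactly supported cutoffs $\chi_m\uparrow1$ with $|\chi_m'|\le1/m$. Then
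$$I_m:=\int\chi_m^2g^2\rho=\int\chi_m^2(D_0^2H)\rho+2\int\chi_m\chi_m'g\rho .$$
The last term is at most $2I_m^{1/2}/m$ in absolute value. So $I_m$ is bounded and $\int g^2\rho=\int(D_0^2H)\rho$. This number is positive, since $\rho$ is not constant. Averaging gives $0<a(\mu)=b(\mu)<\infty$. Hence $\Gamma(\mu)=2G(\mu)$, and integration by parts gives $\mu(A_\mu f)=0$. □

## 4. Random Walk Metropolis algorithm

We begin with a reduction. Replace each $u_i$ by $u_i1_{\{|u_i|\le1\}}$. Since $\mathbb ER_0^4<\infty$, the probability that this changes anything during $nT$ consecutive iterations is at most
$$C_Tn^2\,\mathbb P(|R_0|>\sqrt n/\ell)\longrightarrow0.$$
Limits in law over $O(n)$ iterations, from any initial laws, are thus the same for the two chains. All our estimates refer to the truncated chain. Its increments are independent and symmetric, and for $i\in V_n$ they satisfy
$$|u_i|\le1,\qquad n\mathbb Eu_i^2\to\ell^2,\qquad \mathbb Eu_i^4\le Cn^{-2}.$$
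Also $\max_i|u_i|\to0$ in probability.

Let $P_n$ be the transition operator and $A_n=n(P_n-I)$. Let $\Delta^i$ be $\Delta$ with the sign of $u_i$ reversed. By symmetry, the mean displacement of site $i$ is $d_i(x)=\frac12\mathbb E[u_i(\alpha(\Delta)-\alpha(\Delta^i))]$. Since $\alpha'=-\beta$ almost everywhere,
$$d_i(x)=-\mathbb E\big[u_i^2\,\vartheta_i\,\bar D_i\big],\tag{5}$$
where, with $e_i$ the unit vector at site $i$,
$$\vartheta_i=\int_0^1\beta\big(\Delta^i+s(\Delta-\Delta^i)\big)ds\in[0,1],\qquad \bar D_i=\frac12\int_{-1}^1D_iH\big(x+u+(s-1)u_ie_i\big)ds.$$
Because $\vartheta_i\ge0$, one-sided bounds on $D_iH$ are enough to control the chain.

**Lemma 2.** *For $s\ge2$ and $f\in\mathcal D$, uniformly in $n$ and $j$,*
$$P_n(W_s\circ\theta_j)\le(1+C_s/n)\,W_s\circ\theta_j,\qquad|A_n(f\circ\theta_j)|\le C_f\,(W_2\circ\theta_j)^{1/2}.$$

*Proof.* Suppose that $\|y-x\|_\infty\le1$ and $x_i\ne0$. Applying (3) to $y$ and $-2\operatorname{sgn}(x_i)e_i$ gives
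$$-\operatorname{sgn}(x_i)D_iH(y)\le C\Big(1+\sum_{k\in i+N}|x_k|\Big).$$
By Taylor's formula, (5) and Young's inequality, the mean increment of $|x_i|^s$ is at most
$$s|x_i|^{s-1}\operatorname{sgn}(x_i)d_i(x)+C(1+|x_i|^{s-2})\mathbb Eu_i^2\le\frac Cn\Big(1+\sum_{k\in i+N}|x_k|^s\Big).$$
Summing with the weights $e^{-|i-j|/2}$ proves the first bound.

For $F=f\circ\theta_j$, Taylor's formula gives $A_nF=n\sum_id_iD_iF+O(1)$. Where $D_iF\ne0$ the coordinate $x_i$ is bounded, so $|\bar D_i|\le C(W_2\circ\theta_j)^{1/2}$ by (A2). The second bound follows from (5). □

**Lemma 3.** *If $W_2(X_0^n)$ is tight, then $(X^n_{[nt]})_{t\geq0}$ is tight in $\mathbb D$, with continuous limits.*

*If $L_n^{X_0^n}(W_r)$ is tight, then so are $Q^n$ and, for each $T$, the variables $\bar W_n=\sup_{t\le T}Q^n_t(W_r)$. Every limit $Q$ of $Q^n$ is almost surely translation invariant, is carried by continuous paths, and satisfies $\sup_{t\le T}Q_t(W_r)<\infty$ for all $T$.*

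*Proof.* By Lemma 2, $(1+C/n)^{-k}W_2(X_k^n)$ is a supermartingale given $X_0^n$. The maximal inequality shows that, up to time $nT$, the chain stays in a compact set $\{W_2\le m\}$ with probability close to one. On this set each coordinate has increments with conditional mean and second moment $O(1/n)$, by (5). The largest jump of each coordinate tends to zero in probability. Aldous' criterion gives tightness of each coordinate, with continuous limits. Compact containment extends this to $E$.

The same maximal inequality applies to $L_n^{X_k^n}(W_r)$, so $\bar W_n$ is tight. The first argument also applies to $\theta_IX^n$ with $I$ independent and uniform on $V_n$, whose rescaled path has law $\mathbb EQ^n$. Tightness of these mean measures implies tightness of $Q^n$, and the limits are carried by continuous paths. Translation invariance follows from (A3), and the moment bound from Fatou's lemma. □

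## 5. Identifying the diffusion limit

We first expand the energy increment. Its linear part is
$$U_n=\sum_{i\in V_n}u_iD_iH(x).$$

**Lemma 4.** *Let $F$ be a continuous function of finitely many sites $x_\Lambda$, with $|F|\le C(1+|x_\Lambda|^q)$. Fix $j\in\mathbb Z^d$ and $m<\infty$. Uniformly over $s\in[0,1]$ and over $x$ with $L_n^x(W_r)\le m$,*
$$\mathbb E\Big|\sum_{i\in V_n}F(\theta_i(x+su))\,u_iu_{i+j}-\ell^21_{\{j=0\}}L_n^x(F)\Big|\longrightarrow0.$$
*In particular, in $L^1$ and uniformly over the same $x$,*
$$\Delta=U_n+\tfrac12\ell^2\,b(L_n^x)+o(1).\tag{6}$$

*Proof.* Since $r>q$, we can write $F=F_1+F_2$ with $F_1\in C_c(\mathbb R^\Lambda)$ and $|F_2|\le\varepsilon W_r$. As $|u_i|\le1$, the contribution of $F_2$ is at most $Cm\varepsilon$.

The function $F_1$ is bounded and uniformly continuous. By dominated convergence, replacing $x+su$ by $x$ in its argument costs $o(1)$ in $L^1$. The resulting sum has mean $\ell^21_{\{j=0\}}L_n^x(F_1)+o(1)$. Its terms are uncorrelated, so its variance is $O(1/n)$.

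For (6), take $F=D_0D_jH$, $j\in N$, in the Taylor formula
$$\Delta-U_n=\int_0^1(1-s)\sum_{i,k}D_iD_kH(x+su)\,u_iu_k\,ds.\qquad□$$

The same splitting shows that $\mu\mapsto\mu(F)$ is continuous on the compact set $\{\mu:\mu(W_r)\le m\}$ whenever $F$ is continuous, local and of growth order less than $r$. This covers $b$, but it need not cover $a$. We therefore call a sequence of random configurations $Y^n$ *regular* if $L_n^{Y^n}(W_r)$ is tight and, for every $\varepsilon>0$,
$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb P\Big(L_n^{Y^n}\big((g^2-m)^+\big)>\varepsilon\Big)=0.\tag{7}$$
Suppose that $Y^n$ is regular and that $L_n^{Y^n}\to\mu$ in probability, where $\mu$ may be random. Truncation and Fatou's lemma then give
$$a(L_n^{Y^n})\to a(\mu)<\infty,\qquad b(L_n^{Y^n})\to b(\mu)\qquad\text{in probability}.\tag{8}$$
This definition, and the lemmas and propositions of this paper, also apply along subsequences of $n$.

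**Lemma 5.** *For $f\in\mathcal D$, put $e_{n,j}(x)=A_n(f\circ\theta_j)(x)-(A_{L_n^x}f)(\theta_jx)$. If $Y^n$ is regular, the following tend to zero in probability:*

*(i) $\ell^2\operatorname{acc}_n(Y^n)-\Gamma(L_n^{Y^n})$;*

*(ii) $n^{-1}\sum_{j\in V_n}|e_{n,j}(Y^n)|$;*

*(iii) $e_{n,0}(Y^n)$, provided that $W_2(Y^n)$ and $1/a(L_n^{Y^n})$ are tight.*

*Proof.* First let $Y^n=x^n$ be deterministic. Passing to a subsequence, assume that $L_n^{x^n}\to\mu$. By (7), $\max_{i\in V_n}|D_iH(x^n)|^2=o(n)$. Lyapunov's central limit theorem, (6) and (8) give
$$\Delta\Rightarrow M\sim\mathcal N\big(\ell^2b(\mu)/2,\ \ell^2a(\mu)\big).$$
This proves (i).

Let $f$ depend on $x_\Lambda$. Take any sites $j_n$ such that $\Lambda_n=j_n+\Lambda\subset V_n$ and $W_2(\theta_{j_n}x^n)\le m$. Let $\Delta^\circ$ be $\Delta$ with $u$ set to zero on $\Lambda_n$. It is independent of $u_{\Lambda_n}$. Since $x^n$ is bounded on $\Lambda_n+N$, both $\Delta-\Delta^\circ$ and $\Delta^i-\Delta^\circ$, for $i\in\Lambda_n$, tend to zero in probability. Hence
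$$n\,\mathbb E[u_iu_k\alpha(\Delta)]=1_{\{i=k\}}\Gamma(\mu)+o(1),\qquad i,k\in\Lambda_n.$$

If $a(\mu)>0$, then $M$ has no atom at the discontinuity of $\beta$. So $\vartheta_i-\beta(\Delta^\circ)\to0$ in probability, and (5) gives
$$nd_i(x^n)=-G(\mu)D_iH(x^n)+o(1).$$
If $a(\mu)=0$, then (5) still gives $|nd_i(x^n)|\le\ell^2|D_iH(x^n)|+o(1)$. Expanding $f$ to second order, with remainder $O(n\mathbb E|u_i|^3)=o(1)$, we obtain in both cases
$$|e_{n,j_n}(x^n)|\le o(1)+C1_{\{a(\mu)=0\}}\sum_{i\in\Lambda_n}|D_iH(x^n)|.$$
This proves (iii).

As $j_n$ was arbitrary, the $o(1)$ is uniform over such sites. The last term averages to at most $C1_{\{a(\mu)=0\}}a(L_n^{x^n})^{1/2}$, which tends to zero. The remaining sites form a fraction at most $C/m+o(1)$ of $V_n$. By Lemma 2 and Cauchy–Schwarz, they contribute at most $C(1/m+o(1))^{1/2}$ to the average. Letting $m\to\infty$ proves (ii).

Now let $Y^n$ be random. Suppose that, along a subsequence, one of the three quantities exceeds $\varepsilon$ in absolute value with probability greater than $\varepsilon$. Choose a bound that the variables assumed tight all respect with probability at least $1-\varepsilon/2$. For $l\geq1$, choose $m_l$ such that
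$$\limsup_n\mathbb P\big(L_n^{Y^n}((g^2-m_l)^+)>1/l\big)<\varepsilon2^{-l-1}.$$
For each $l_0$ and all large $n$ in the subsequence, some value $x^n$ of $Y^n$ respects the bound, satisfies $L_n^{x^n}((g^2-m_l)^+)\le1/l$ for $l\le l_0$, and makes the quantity exceed $\varepsilon$. A diagonal choice gives a regular deterministic sequence, contradicting the first part. □

## 6. The limiting diffusion

Consider first the equation with prescribed coefficients,
$$dZ^i_t=\Gamma_t^{1/2}dB^i_t-G_tD_iH(Z_t)\,dt.\tag{9}$$
Here $\Gamma_t$ and $G_t$ are deterministic and measurable, with $0\le G_t\le\Gamma_t\le\ell^2$ and $\Gamma_t>0$. Solutions are required to have continuous paths in $E$. By localisation and Lévy's theorem, any continuous solution of the associated martingale problem on $\mathcal D$ is a weak solution of (9). All the solutions we need will arise as limits in Sections 7 and 8.

**Lemma 6.** *Pathwise uniqueness holds for (9). Every solution is strong, and its law is determined by that of $Z_0$. Moreover, $\mathbb P(g(Z_t)\ne0)>0$ for each $t>0$.*

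*Proof.* Let $y$ be the difference of two solutions with the same noise and initial state. By (3),
$$|y^i_t|\le K\ell^2\int_0^t\sum_{j\in i+N}|y^j_s|\,ds.$$
Gronwall's inequality, applied to the locally bounded function $\sum_ie^{-|i|}|y^i_t|$, gives $y=0$. The next two claims follow from the Yamada–Watanabe theorem: weak existence and pathwise uniqueness imply strong existence and uniqueness in law (for general state spaces, see Kurtz, 2007).

For the last claim, the open set $O=\{x_N:g(x)\ne0\}$ is nonempty by the integrability in (A1). Let $\tau_m$ be the first time that $|Z^i|\ge m$ for some $i\in N+N$. By Girsanov's theorem there is a measure $\mathbb P_m$, equivalent to $\mathbb P$ up to time $t$, under which the drift at the sites of $N$ vanishes until $\tau_m$. Let $w^i=\int\Gamma_s^{1/2}d\tilde B^i_s$ be the noise under $\mathbb P_m$. The law of $(Z_0,w)$ does not depend on $m$.

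Applying (3) to $Z$ and $w$, and then Gronwall's inequality, gives
$$\sup_{s\le t}\sum_ie^{-|i|}|Z^i_s-w^i_s|\le C_t\sum_ie^{-|i|}\Big(|Z^i_0|+\int_0^t|D_iH(w_s)|\,ds\Big).$$
The right side is finite, with a law that does not depend on $m$. So $\mathbb P_m(\tau_m\le t)\to0$.

On $\{\tau_m>t\}$ we have $Z_t=Z_0+w_t$ at the sites of $N$. The latter vector lies in $O$ with a positive probability that does not depend on $m$. Thus $\mathbb P_m(g(Z_t)\ne0)>0$ for large $m$, and the same holds under $\mathbb P$. □

**Proposition 7.** *Assume (A4), and let $p>4q+2$. Suppose that $q=0$ or $(a(\mu),b(\mu))\ne(0,0)$. Then (1) has at most one translation invariant solution law with $\mu_0=\mu$ and $\sup_{t\le T}\mu_t(W_p)<\infty$ for all $T$.*

*Proof.* By Lemma 6, two such solutions $Z,\tilde Z$ can be constructed from the same initial state and Brownian motions. Write $a_t,b_t,\Gamma_t,G_t$ for the coefficients of $Z$, and use tildes for those of $\tilde Z$. The moment bound makes $a_t$ and $b_t$ continuous, so $\Gamma_t$ is bounded away from zero on $[0,T]$.

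Put $\delta_t=\sup_i\mathbb E|Z^i_t-\tilde Z^i_t|^2$, which is bounded on $[0,T]$. Itô's formula and (3) give
$$\delta_t\le C\int_0^t\Big(|\Gamma_s-\tilde\Gamma_s|^2+\delta_s+\sqrt{a_s}\,|G_s-\tilde G_s|\,\delta_s^{1/2}\Big)ds.$$
By Gronwall's inequality, it suffices to prove that
$$|\Gamma_s-\tilde\Gamma_s|+\sqrt{a_s}\,|G_s-\tilde G_s|\le C\delta_s^{1/2}.\tag{10}$$

Suppose that $q=0$; here we argue much as in Jourdain *et al.* (2015). The functions $g$ and $D_0^2H$ are Lipschitz, so $|\sqrt{a_s}-\sqrt{\tilde a_s}|+|b_s-\tilde b_s|\le C\delta_s^{1/2}$. For a standard normal $\eta$, Gaussian integration by parts gives
$$\sqrt a\,G(a,b)=-\ell\,\mathbb E\big[\eta\,\alpha(\ell\sqrt a\,\eta+\ell^2b/2)\big].$$
Hence $\Gamma$ and $\sqrt a\,G$ are both Lipschitz in $(\sqrt a,b)$. Since $G$ is bounded, (10) follows.

Suppose that $q>0$. The gradients of $g^2$ and $D_0^2H$ are $O(1+|x_N|^{2q+1})$. By Cauchy–Schwarz, $|a_s-\tilde a_s|+|b_s-\tilde b_s|\le C\delta_s^{1/2}$. By Lemma 6 and the assumption at time zero, both curves $(a_s,b_s)$ and $(\tilde a_s,\tilde b_s)$ stay in a compact set that avoids $(0,0)$.

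It remains to see that $\Gamma$ and $G$ are locally Lipschitz in $(a,b)$ away from the origin. For $a>0$ they are smooth. Near $(0,b_0)$ with $b_0\ne0$, write $\alpha$ or $\beta$ as the sum of a smooth function with bounded derivatives and a bounded function vanishing near $\ell^2b_0/2$. The Gaussian average of the first is Lipschitz in the mean and variance. So is that of the second, by differentiating the Gaussian density away from its mean. This proves (10). □

## 7. Weak convergence

All three theorems rest on the following criterion. It asks for regularity at almost every fixed time, whereas Breyer and Roberts needed control at all iterations simultaneously. This is why no mixing rate enters.

**Proposition 8.** *Suppose that $L_n^{X^n_0}(W_r)$ is tight and that $(X^n_{[nt]})_n$ is regular for almost every $t$.*

*(i) Every limit in law of $Q^n$ is almost surely the law of a solution of (1).*

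*(ii) Suppose also that, for almost every $t$, $Q^n_t$ converges in probability to a deterministic $\mu_t$ with $a(\mu_t)>0$. If $X_0^n\Rightarrow\zeta$ and $\sup_n\mathbb EW_2(X_0^n)<\infty$, then $(X^n_{[nt]})_{t\ge0}$ converges weakly in $\mathbb D$ to the solution of (9) with initial law $\zeta$ and coefficients $\Gamma(\mu_t)$, $G(\mu_t)$.*

*Proof.* Fix $f\in\mathcal D$, times $s<t$, and a bounded continuous function $\chi(\omega)$ of finitely many values of the path $\omega$ up to time $s$. Put
$$\Psi(Q)=\int\chi(\omega)\Big(f(\omega_t)-f(\omega_s)-\int_s^tA_{Q_\tau}f(\omega_\tau)\,d\tau\Big)Q(d\omega).$$

We first show that $\Psi(Q^n)\to0$ in probability. Let $\chi_j$ be the value of $\chi$ on the rescaled path shifted by $j$. Then $\Psi(Q^n)$ is a sum of three terms. The first is a rounding error $O(\bar W_n/n)$. The second is bounded by
$$C\int_s^t\frac1n\sum_{j\in V_n}|e_{n,j}(X^n_{[n\tau]})|\,d\tau.$$
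The integrand is at most $C\bar W_n$, so this tends to zero in probability by Lemmas 3 and 5(ii).

The third term is $1/n$ times a sum of $O(n)$ martingale differences. Given the past, with current state $x$, each has variance at most
$$\mathbb E\Big(\sum_{j\in V_n}\chi_j\big[f(\theta_j(x+u))-f(\theta_jx)\big]\Big)^2,$$
where we have bounded the acceptance indicator by one. The summands have mean and variance $O(1/n)$, and each is independent of all but a bounded number of the others. So this expression is $O(1)$, and the third term has variance $O(1/n)$.

Now suppose that $Q^n\Rightarrow Q$. By Skorokhod's representation, we may assume almost sure convergence. Since $Q$ is carried by continuous paths, $Q^n_\tau\to Q_\tau$ for all $\tau$. For continuous local $F$ of at most linear growth, tightness of $\bar W_n$ gives $Q^n(\chi F(\omega_\tau))\to Q(\chi F(\omega_\tau))$ in probability.

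For almost every $\tau$, (8) gives $\Gamma(Q^n_\tau)\to\Gamma(Q_\tau)$ in probability. It also gives $G(Q^n_\tau)\to G(Q_\tau)$ on the event $\{a(Q_\tau)>0\}$. On the complementary event, $Q(\chi\,(D_iH\,D_if)(\omega_\tau))=0$ by translation invariance, so the drift term converges because $G$ is bounded. Integrating in $\tau$, with the bound $C\bar W_n$, we get $\Psi(Q^n)\to\Psi(Q)$ in probability. Thus $\Psi(Q)=0$ almost surely. Countably many choices of $(f,s,t,\chi)$ determine the martingale problem, which proves (i).

For (ii), Lemma 3 gives tightness. By Lemma 5(iii) and (8), for almost every $\tau$,
$$A_nf(X^n_{[n\tau]})-A_{\mu_\tau}f(X^n_{[n\tau]})\longrightarrow0\quad\text{in probability}.$$
By Lemma 2, both terms are bounded in $L^2$, uniformly for $\tau\le t$. We may therefore pass to the limit in the martingale identity for $f(X^n)$. Every limit solves the martingale problem for (9), and Lemma 6 identifies its law. □

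We can now prove the conjecture of Breyer and Roberts. Let $\mathcal I$ and $\mathcal T$ be the translation invariant and tail $\sigma$-algebras. For $\xi\in\mathcal G_r$, write $\lambda_z=\xi(\cdot\mid\mathcal I)(z)$ and $\xi_z=\xi(\cdot\mid\mathcal T)(z)$.

**Theorem 9.** *Assume (A1)–(A3), and let $\xi\in\mathcal G_r$. For $\xi$-almost every $z$, the algorithm started from $\pi_{V_n}(z,\cdot)$ satisfies*
$$(X^n_{[nt]})_{t\ge0}\Rightarrow(Z_t)_{t\ge0}\quad\text{in }\mathbb D.$$
*Here $Z$ is the stationary solution of (2) with $Z_0\sim\xi_z$ and speed*
$$v(\lambda_z)=2\ell^2\,\Phi\Big(-\frac\ell2\sqrt{\xi(D_0^2H\mid\mathcal I)(z)}\Big).$$
*Moreover, $\operatorname{acc}_n(X_0^n)\to v(\lambda_z)/\ell^2$ in probability.*

*Proof.* Under (A3), the ergodic theorem of Tempelman (1992) states that $L_n^x(F)\to\lambda_x(F)$ for $\xi$-almost every $x$, for each $F\in L^1(\xi)$. We may therefore take $\lambda_x=\lim_nL_n^x$. This version is unchanged when finitely many coordinates of $x$ are altered.

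For $f\in\mathcal D_0$, the function $D_0f-fg$ has conditional mean zero given the sites other than $0$. It is thus orthogonal to every bounded function of $\lambda_x$, so $\lambda_x(D_0f-fg)=0$ almost surely. By Lemma 1, $\lambda_x\in\mathcal G_r$ almost surely.

Lemma 1 also gives $g^2\in L^1(\xi)$. With $\operatorname{dist}$ the Prokhorov distance, it follows that
$$F_n(x)=1\wedge\Big(\operatorname{dist}(L_n^x,\lambda_x)+|L_n^x(W_r)-\lambda_x(W_r)|+|a(L_n^x)-a(\lambda_x)|\Big)$$
tends to zero $\xi$-almost surely. The $\sigma$-algebras generated by the sites outside $V_n$ decrease to $\mathcal T$. By the backward martingale theorem, for each $m$ and almost every $z$,
$$\limsup_n\pi_{V_n}(z,F_n)\le\xi_z\Big(\sup_{n\ge m}F_n\Big).$$
The right side decreases to zero almost surely. The same theorem shows that $\pi_{V_n}(z,\cdot)\Rightarrow\xi_z$ and that $\pi_{V_n}(z,W_2)$ is bounded, for almost every $z$.

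Fix such a $z$. Under $\pi_{V_n}(z,\cdot)$ we have $\lambda_x=\lambda_z$. Hence $X_0^n$ is regular, and its empirical field converges in probability to $\lambda_z$. By stationarity the same holds at every time. Now apply Proposition 8(ii) with $\mu_t=\lambda_z$, together with Lemmas 1 and 5(i). □

For fixed $z$ the initial law has to be $\xi_z$, since this is the limit of the targets. It equals $\xi$ when $\xi$ is tail trivial. If $z$ is instead drawn from $\xi$, the limit starts from $\xi$ and has speed $v(\lambda_{Z_0})$. This is the diffusion proposed by Breyer and Roberts.

We next drop stationarity. The initial states below, including their boundary values, may be deterministic or random.

**Theorem 10.** *Assume (A1)–(A4), and let $p>4q+2$. Suppose that $L_n^{X_0^n}(W_p)$ is tight and that $L_n^{X_0^n}$ converges in probability to a deterministic $\mu$. If $q>0$, suppose also that $(a(\mu),b(\mu))\ne(0,0)$.*

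*Then (1) has exactly one solution law $Q$ in the class of Proposition 7. In probability,*
$$Q^n\to Q,\qquad \operatorname{acc}_n(X^n_{[nt]})\to\Gamma(Q_t)/\ell^2\quad\text{for each }t\ge0.$$
*If in addition $X_0^n\Rightarrow\zeta$ and $\sup_n\mathbb EW_2(X_0^n)<\infty$, then $(X^n_{[nt]})_{t\ge0}$ converges weakly in $\mathbb D$ to the solution of (9) with initial law $\zeta$ and coefficients $\Gamma(Q_t)$, $G(Q_t)$.*

*Proof.* Take $r=p$. We have $|g|^{p/(q+1)}\le CW_p$ and $p/(q+1)>2$. By Lemma 3, $X^n_{[nt]}$ is therefore regular for every $t$. By Lemma 3 and Proposition 8(i), the sequence $Q^n$ is tight, and its limits lie almost surely in the class of Proposition 7. That class thus has exactly one member $Q$, and $Q^n\to Q$.

Lemma 5(i) and (8) give the limit of the acceptance probability. Lemma 6 gives $a(Q_t)>0$ for $t>0$, so Proposition 8(ii) proves the last claim. □

## 8. Entropy and burn-in

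Theorem 10 covers $O(n)$ iterations. To reach arbitrarily late times we use relative entropy, which cannot increase along the chain. Entropy controls only moments comparable to the energy. In the $\phi^4$ model these are fourth moments, whereas $g^2$ has degree six. The next lemma recovers the missing control from approximate reversibility.

**Lemma 11.** *Let $\pi_n=\pi_{V_n}(z^n,\cdot)$. Suppose that $L_n^{X_0^n}(W_r)$ is tight, that $X_0^n$ has finite entropy relative to $\pi_n$, and that for the original, untruncated chain*
$$\operatorname{Ent}(\operatorname{Law}(X_0^n)\mid\pi_n)-\operatorname{Ent}(\operatorname{Law}(X_1^n)\mid\pi_n)\longrightarrow0.$$
*Then $X_0^n$ is regular, and every limit in law of $L_n^{X_0^n}$ belongs almost surely to $\mathcal G_r$.*

*Proof.* We omit the superscript $n$. Let $\rho_k$ be the density of $X_k$ relative to $\pi_n$. The joint law of two consecutive states $(x,y)$ of the stationary chain is symmetric. Relative to it, $(X_0,X_1)$ has density $\rho_0(x)$ and $(X_2,X_1)$ has density $\rho_1(y)$. The relative entropy of the first pair with respect to the second is $\mathbb E[\log\rho_0(X_0)-\log\rho_1(X_1)]$, which is the entropy lost in one step. Pinsker's inequality gives
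$$\|\operatorname{Law}(X_0,X_1)-\operatorname{Law}(X_2,X_1)\|_{TV}\longrightarrow0.\tag{11}$$
This statement survives truncation of the proposals, which we now resume.

*Step 1: $a(L_n^{X_0})$ is tight.* Given $X_0=x$, the variable $U_n$ is symmetric, with
$$\mathbb EU_n^2=(\ell^2+o(1))\,a(L_n^x),\qquad \mathbb EU_n^4\le Ca(L_n^x)^2.$$
By the Paley–Zygmund inequality, there is $c>0$ such that $\mathbb P(U_n\le-c\,a(L_n^x)^{1/2})\ge c$ for all $x$ and large $n$. A proposal that lowers the energy is always accepted. On the other hand, the step from $X_1$ to $X_2$ raises the energy by more than $m$ with probability at most $e^{-m}$. By (11),
$$c\,\mathbb P\big(c\,a(L_n^{X_0})^{1/2}>2m\big)\le\mathbb P(|\Delta-U_n|>m)+e^{-m}+o(1).$$
Since $\Delta-U_n$ is tight by (6), the claim follows.

*Step 2: a symmetry of the limiting increments.* Fix $f\in\mathcal D_0$, and put $S_n=\sum_{i\in V_n}u_if(\theta_ix)$. Let $\kappa_n^x$ be the law of $(U_n,S_n)$ for fixed $x$, and set
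$$\Theta_n(x)=\big(L_n^x,\ a(L_n^x),\ b(L_n^x),\ \kappa_n^x\big).$$
By Step 1, any subsequence has a further subsequence along which $\Theta_n(X_0)$ and $L_n^{X_0}(W_r)$ converge jointly in law. Write the limit of the former as $\Theta=(\mu,a^*,b(\mu),\kappa)$. Almost surely $\mu$ is translation invariant and $\mu(W_r)<\infty$.

One step changes $\Theta_n$ by $o(1)$ in probability. For the first and third components, this follows from $\max_i|u_i|\to0$ and the continuity noted after Lemma 4. For the other two, we use that $f$ is Lipschitz, together with the following estimate. If $L_n^x(W_r)\le m$, then $\max_{i\in V_n}|x_{i+N}|\le Cn^{1/r}$, and so
$$\mathbb E\,\frac1n\sum_{i\in V_n}|D_iH(x+u)-D_iH(x)|^2\le\frac C{n^2}\sum_{i\in V_n}(1+|x_{i+N}|^q)^2\le Cn^{q/r-1}\longrightarrow0.$$

Now consider the antisymmetric function
$$J_n(x,y)=\Big(H_{V_n}(y)-H_{V_n}(x),\ \ \frac12\sum_{i\in V_n}\big(f(\theta_ix)+f(\theta_iy)\big)(y_i-x_i)\Big).$$
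Apply (6), and Lemma 4 with $F=D_jf$. In $L^1$, uniformly on $\{x:L_n^x(W_r)\le m\}$,
$$J_n(x,x+u)=\Big(U_n+\tfrac12\ell^2b(L_n^x),\ S_n+\tfrac12\ell^2L_n^x(D_0f)\Big)+o(1).$$
Accordingly, given $\Theta$, let $(U,S)\sim\kappa$ and put
$$\Delta_*=U+\tfrac12\ell^2b(\mu),\qquad S_*=S+\tfrac12\ell^2\mu(D_0f).$$
Write $\mathbb E_\Theta$ for expectation over $(U,S)$.

Let $\chi$ and $\psi$ be bounded Lipschitz functions, with $\psi$ odd on $\mathbb R^2$. By (11) and antisymmetry,
$$\mathbb E\big[\chi(\Theta_n(X_1))\,\psi(J_n(X_0,X_1))\big]+\mathbb E\big[\chi(\Theta_n(X_1))\,\psi(J_n(X_1,X_2))\big]\longrightarrow0.$$
In the first term we may replace $\Theta_n(X_1)$ by $\Theta_n(X_0)$. Rejected moves contribute nothing, because $\psi(0)=0$. Conditioning on $X_0$ in the first term and on $X_1$ in the second, we see that both converge to
$$\mathbb E\big[\chi(\Theta)\,\mathbb E_\Theta[\alpha(\Delta_*)\psi(\Delta_*,S_*)]\big].$$
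This quantity therefore vanishes.

Using countably many $\psi$, we conclude that almost surely the law of $(\Delta_*,S_*)$, weighted by $\alpha(\Delta_*)$, is symmetric about the origin. Since $\alpha(w)/\alpha(-w)=e^{-w}$, it follows that
$$\mathbb E_\Theta\big[e^{-\Delta_*}\varphi(S_*)\big]=\mathbb E_\Theta\big[\varphi(-S_*)\big]\qquad\text{for all Borel }\varphi\ge0.\tag{12}$$

*Step 3: the form of $\kappa$.* Almost every value of the joint limit in Step 2 lies in the support of its law. So almost every $\Theta$ is the limit of $\Theta_n(x^n)$ along some deterministic subsequence with $L_n^{x^n}(W_r)$ bounded. Fatou's lemma gives $a(\mu)\le a^*$.

Choose $m_n\to\infty$ so slowly that $m_n=o(\sqrt n)$ and $L_n^{x^n}(g^21_{\{|g|\le m_n\}})\to a(\mu)$. Split $V_n$ according to whether $|D_iH(x^n)|\le m_n$. The central limit theorem applies to the first group of sites. The second group has $o(n)$ members, so its contribution to $S_n$ vanishes. Its contribution to $U_n$ is symmetric, independent of the first group, and bounded in $L^4$.

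Hence $(U,S)$ has the law of $(U'+U'',S)$, where $(U',S)$ is centred Gaussian, $U''$ is symmetric and independent of $(U',S)$, and
$$\operatorname{Var}U'=\ell^2a(\mu),\qquad\operatorname{Cov}(U',S)=\ell^2\mu(fg),\qquad\operatorname{Var}U''=\ell^2(a^*-a(\mu)).$$

*Step 4: conclusion.* Taking $\varphi=1$ in (12) gives
$$1=\mathbb E_\Theta e^{-\Delta_*}=e^{\ell^2(a(\mu)-b(\mu))/2}\ \mathbb E_\Theta\cosh U''.\tag{13}$$
Weighting by $e^{-\Delta_*}$ shifts the mean of the Gaussian variable $S_*$ by $-\operatorname{Cov}(U',S)$. Comparing means in (12), we get
$$\tfrac12\ell^2\mu(D_0f)-\ell^2\mu(fg)=-\tfrac12\ell^2\mu(D_0f).$$
This is (4) for the chosen $f$. It is a statement about the law of $\mu$ alone, so it holds almost surely for all $f\in\mathcal D_0$. By Lemma 1, $\mu\in\mathcal G_r$ and $a(\mu)=b(\mu)$.

Now (13) forces $U''=0$, so $a^*=a(\mu)$. Consequently, for each $m$,
$$L_n^{X_0}\big((g^2-m)^+\big)=a(L_n^{X_0})-L_n^{X_0}(g^2\wedge m)\Rightarrow\mu\big((g^2-m)^+\big).$$
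The limit decreases to zero as $m\to\infty$. Since the initial subsequence was arbitrary, (7) follows. □

Let $\mathcal L$ be the set of translation invariant path laws $Q$ such that, for some $\mu\in\mathcal G_r$, $Q_t=\mu$ for all $t$ and $Q$ solves (2) with speed $v(\mu)$. Call iteration $k$ of the $n$th algorithm *$\varepsilon$-exceptional* if
$$\mathbb P\Big(\inf_{Q\in\mathcal L}\big\{\operatorname{dist}(Q^{n,k},Q)+|\operatorname{acc}_n(X^n_k)-v(Q_0)/\ell^2|\big\}>\varepsilon\Big)>\varepsilon.$$

**Theorem 12.** *Assume (A1)–(A3) and (A5), and start the algorithm from $\nu_n$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all sufficiently large $n$,*
$$\#\{k\ge0:\ k\text{ is }\varepsilon\text{-exceptional}\}\le C_\varepsilon n.$$

*Proof.* Let $\gamma^n_k\ge0$ be the relative entropy lost by the untruncated chain between iterations $k$ and $k+1$. By (A5), $\sum_k\gamma^n_k\le Kn$, and the entropy never exceeds $Kn$. The inequality $\nu(F)\le\operatorname{Ent}(\nu\mid\pi_n)+\log\pi_n(e^F)$ then gives
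$$\sup_{n,k}\mathbb E\,L_n^{X^n_k}(W_r)\le2K^2.\tag{14}$$

For an integer $m\ge1$, call $k$ *$m$-quiet* if
$$\gamma_k^n\le\frac1m\qquad\text{and}\qquad\sum_{j=k}^{k+mn-1}\gamma^n_j\le\frac nm.$$
The first condition fails for at most $Kmn$ values of $k$. Each $\gamma^n_j$ occurs in at most $mn$ of the sums, so the second fails for at most $Km^2n$ values. It therefore suffices to find $m$ such that, for $n\ge m$, no $m$-quiet iteration is $\varepsilon$-exceptional.

Suppose there is no such $m$. Then for each $m$ there are $n=n_m\ge m$ and $k=k_m$ such that $k$ is both $m$-quiet and $\varepsilon$-exceptional. Along this sequence,
$$\gamma_k^n\to0,\qquad\int_0^m\gamma^n_{k+[nt]}\,dt\le\frac1m.$$
After passing to a subsequence, $\gamma^n_{k+[nt]}\to0$ for $t=0$ and for almost every $t$. For these $t$, (14) and Lemma 11 show that $X^n_{k+[nt]}$ is regular and that the limits of its empirical field lie in $\mathcal G_r$.

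Apply Lemma 3 and Proposition 8(i) to the chain restarted at iteration $k$. Along a further subsequence $Q^{n,k}\Rightarrow Q$, where $Q$ is almost surely a translation invariant solution law of (1). By Fubini's theorem, almost surely $Q_t\in\mathcal G_r$ for $t=0$ and for almost every $t$. Lemma 1 now gives
$$Q_t(f)-Q_0(f)=\int_0^tQ_s(A_{Q_s}f)\,ds=0,\qquad f\in\mathcal D.$$
So $Q_t=Q_0$ for all $t$, and $Q\in\mathcal L$ almost surely.

By Lemma 5(i) and (8), the pair $(Q^{n,k},\operatorname{acc}_n(X^n_k))$ converges in law to $(Q,v(Q_0)/\ell^2)$. The infimum defining an exceptional iteration therefore tends to zero in probability, which is a contradiction. □

Two special cases are worth recording. If $\nu_n=\pi_n$, all iterations have the same law, so for large $n$ none is exceptional. This describes the stationary algorithm, seen from a typical site, for every sequence of boundary conditions allowed by (A5).

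If $\mathcal G_r=\{\xi\}$, then $\mathcal L$ is a single law by Lemma 6. For bounded continuous $F$ and any $k_n$ with $k_n/n\to\infty$, Theorem 12 gives
$$\frac1{k_n}\sum_{k<k_n}L_n^{X^n_k}(F)\longrightarrow\xi(F)\quad\text{in probability}.$$
No rate of decay of correlations is needed.

Finally, the order $n$ in Theorem 12 cannot be reduced. By Lemma 3, the empirical field does not move in $o(n)$ iterations. If its initial limit violates (4), then the first $cn$ iterations are $\varepsilon$-exceptional for some $c,\varepsilon>0$ and all large $n$. The theorem bounds the number of exceptional iterations; we have not proved that they all occur at the start of the run.
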